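# What Learning to Sample Can Achieve in Black-Box Adversarial Training with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn to sample alternate between adversarial training and reweighting the examples, in the hope of undoing label noise. We determine the best clean risk that such a method can guarantee in an oracle model. The sampler knows the possible noise laws, reaches a class of finite-valued models of capacity $D$ only through weighted adversarial training, and outputs one of the trained models. We show that one finite-dimensional inequality decides whether a guarantee $\kappa\cdot\mathrm{opt}+\alpha$ is attainable. If it holds, an explicit sampler attains the guarantee up to $\varepsilon$ in $O(1/\varepsilon^2)$ rounds of near-exact training, for every $D$. If it fails, every sampler needs $e^{\Omega(D)}$ rounds on some class, however large the sample. Hence subexponentially many rounds cannot fully undo any noise matrix other than a permutation. For the robust 0-1 loss we compute the optimal factor $\kappa$ under five noise models. Under symmetric or Massart noise, no learned sampler with subexponentially many rounds has a better factor than uniform sampling. Under pair flips with at least three classes and rate below $1/2$, the optimal factor is less than 3, while the factors of class weighting and of small-loss Gibbs sampling diverge as the rate approaches $1/2$.

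## 1 INTRODUCTION

A common response to mislabeled data is to let the algorithm decide how often each example is used. Zhou et al. [2025] bring this idea to adversarial training. Their algorithm, SGDA-Q, alternates between training under a sampling distribution $q$ and the Gibbs update $q(i)\propto\exp(-\mathcal L_i/\nu)$, where $\mathcal L_i$ is the adversarial loss of example $i$. They report gains in clean robust accuracy under symmetric and asymmetric label noise.

Their PAC-Bayes bounds compare the training and test losses on one distribution, so they do not control the risk on clean labels. This leaves open the question behind the method. How close to the best clean adversarial risk can a learned sampler get, and which sampler gets there?

Without an attack, there is a simple answer for symmetric noise: minimizing the 0-1 loss under uniform sampling is consistent [Ghosh et al., 2017]. An attack changes this. A model that is stably wrong at an example sometimes agrees with the corrupted label, while a model that is unstable there agrees with no label. The two errors cost the same at test time, but noisy training prefers the first. A sampler might hope to remove this bias over many rounds.

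We determine how much of the bias can be removed when adversarial training is a black box and the output is one of the trained models. The sampler is otherwise unrestricted. Our contributions are the following.

- We characterize the attainable guarantees $\kappa\cdot\mathrm{opt}+\alpha$ for finite-valued models, any finite list of adversarial training losses, and any label noise described by polytopes. Each guarantee either takes $O(1/\varepsilon^2)$ rounds or takes exponentially many in the capacity of the class (Theorems 4.3 and 4.4).
- We give a sampler, Hedge-Q, that attains every guarantee of the first kind. It computes the weight of an example from its observed label and its own history of predictions.
- We show that consistency is of the second kind for every noise matrix other than a permutation, even if the matrix is known and the output is an arbitrary classifier (Corollary 4.5).
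- We compute the optimal factor for five noise models (Table 1). In three of them learning the sampler gains nothing in the worst case. In the other two the gain is unbounded, and the Gibbs update misses it at every temperature.

## 2 RELATED WORK

Learned sampling has been analyzed through PAC-Bayes bounds [London, 2017, Zhou et al., 2025]. Selection of small-loss examples [Han et al., 2018, Shah et al., 2020] is widely used against label noise, and Chen et al. [2024] study adversarial training with noisy labels empirically.

For the standard risk, known class-conditional noise can be corrected by unbiased losses or label-dependent costs [Natarajan et al., 2013, Patrini et al., 2017], or by importance weights computed from the noisy posterior [Liu and Tao, 2016]. Zhu et al. [2024] show that ignoring instance-dependent noise is nearly minimax optimal. Their obstacle is a lack of information. Ours persists when the noise matrix is known and invertible.

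For the adversarial risk, Montasser et al. [2020a] learn halfspaces under random classification noise when the clean data have a margin. Frank and Niles-Weed [2023] characterize the consistent binary surrogates when the training and test distributions agree. Montasser et al. [2020b] study the oracle complexity of reducing robust to standard learning. To our knowledge, the optimal guarantee for reweighting under both label noise and attacks was not known.

Our proofs adapt several known ideas. The symbol $\bot$ for an unstable prediction is from Cullina et al. [2018]. Playing a separate game at each example follows drifting games [Schapire, 2001], and we solve these games through the link between approachability and regret [Blackwell, 1956, Abernethy et al., 2011]. Comparison with a random guess also marks the threshold for boosting in Bressan et al. [2025]. Answering concentrated and diffuse weightings by different hypotheses is a device from lower bounds for boosting [Karbasi and Larsen, 2024].

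## 3 PRELIMINARIES

**Models and losses.** Labels lie in $[K]$, with $K\ge2$. The behavior of a model $h$ under attack at an input $x$ is an *outcome* $\bar h(x)$ in a finite set $\mathcal G$, which has a distinguished element $\bot$. We are given a test loss $L$ and training losses $\ell_1,\dots,\ell_m$. All map $[K]\times\mathcal G$ to $[0,1]$, and $\ell_u(j,\bot)=1$ for all $u,j$. We call $r_u=1-\ell_u$ a *reward*. We have two examples in mind, in which $\mathbb B(x)$ is a closed norm ball of fixed positive radius.

*Hard predictions.* Here $h$ maps inputs to $[K]$. We set $\bar h(x)=k$ if $h$ equals $k$ throughout $\mathbb B(x)$, and $\bar h(x)=\bot$ if $h$ is not constant there. The *robust 0-1 loss* is $L(y,g)=\mathbb I[g\ne y]$.

*Scores.* Here $h$ takes values in a finite set $\mathcal S$ of score vectors. Each score predicts a label, and each label is predicted by some score. We set $\bar h(x)=h(\mathbb B(x))$ and $\bot=\mathcal S$. The robust 0-1 loss $L(y,g)$ is 0 if all scores in $g$ predict $y$, and 1 otherwise. For any real-valued loss $c$, such as cross-entropy or a noise-corrected version of it, $\max_{s\in g}c(j,s)$ is largest at $g=\bot$. It becomes a training loss after rescaling and adding a constant that depends on $j$.

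In both examples, relabeling is allowed by listing the $K$ losses $\ell_k(j,g)=L(k,g)$.

**Noise.** For each label $y$ we are given a finite nonempty set $\mathcal T_y$ of distributions on $[K]$. A triple $(x,y,t)$ with $t\in\mathcal T_y$ is drawn from an unknown distribution $\mathcal D$, and the observed label is $\tilde y\sim t$. Thus the law of $\tilde y$ given $(x,y)$ may be any point of the convex hull of $\mathcal T_y$, and may depend on $x$. A known noise matrix $T$ is the case in which $\mathcal T_y$ contains only the row $T_y$. For a class $\mathcal H$, the clean risk and its optimum are

$$R(h)=\mathbb E\,L(y,\bar h(x)),\qquad \mathrm{opt}=\inf_{h\in\mathcal H}R(h).$$

We say that $\mathcal H$ has *capacity* $D\ge1$ if it produces at most $k^D$ outcome patterns on any $k\ge2$ inputs. Some such $D$ exists whenever the sets $\{x:\bar h(x)=g\}$ have finite VC dimension. We make the usual measurability assumptions.

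**Samplers.** A sampler receives an i.i.d. sample $S=((x_i,\tilde y_i))_{i\le n}$ and knows the losses and the sets $\mathcal T_y$. In each round it chooses weights $w_i(u)\ge0$, which define a sampling distribution $q(i,u)\propto w_i(u)$. A *$\xi$-accurate trainer* returns $h\in\mathcal H$ that minimizes

$$\sum_{i,u}q(i,u)\,\ell_u(\tilde y_i,\bar h(x_i))\tag{1}$$

to within $\xi$. The trainer is *exact* if $\xi=0$. If all weights vanish, it may return any model.

The sampler may be randomized, may inspect the returned models, and has unlimited computation. It has no other access to $\mathcal H$. It outputs a distribution $\mathbb Q$ on the returned models, with risk $R(\mathbb Q)=\mathbb E_{h\sim\mathbb Q}R(h)$.

## 4 MAIN RESULTS

The answer is given by a comparison on a single random example. Let

$$\Omega=\{(y,t,a):y\in[K],\ t\in\mathcal T_y,\ a\in\mathcal G\}.$$

A *state* in $\Omega$ lists what the sampler cannot see: the clean label, the noise law, and the outcome of a good model. Given distributions $\pi$ on $\Omega$ and $\sigma$ on $\mathcal G$, draw $(y,t,a)\sim\pi$ and $\tilde y\sim t$. Independently, draw a blind guess $g\sim\sigma$.

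**Definition 4.1** (Masking)**.** *We say that $\sigma$ masks $\pi$ if, for all $j\in[K]$ and $u\in[m]$,*

$$\mathbb E\big[\mathbb I[\tilde y=j]\,r_u(j,a)\big]\le\mathbb E\big[\mathbb I[\tilde y=j]\,r_u(j,g)\big].\tag{2}$$

In words, no weighting of the observed labels makes the good model look better than the guess.

**Definition 4.2** (Admissibility)**.** *A pair $(\kappa,\alpha)$ with $\kappa\ge1$ and $\alpha\ge0$ is admissible if*

$$\mathbb E\,L(y,g)\le\kappa\,\mathbb E\,L(y,a)+\alpha\quad\text{whenever $\sigma$ masks $\pi$.}\tag{3}$$

*We write $\kappa^*$ for the least $\kappa$ such that $(\kappa,0)$ is admissible, and $\kappa^*=\infty$ if there is none.*

Let $\mu$ be the smallest positive value of $t_jr_u(j,g)$ over all $t\in\bigcup_y\mathcal T_y$ and all $j,u,g$, with $\mu=1$ if there is none. The next two theorems are proved in Appendix A.

**Theorem 4.3** (Admissible guarantees are attained)**.** *Let $(\kappa,\alpha)$ be admissible, let $\mathcal H$ have capacity $D$, and let $n\ge2$ and $\delta\in(0,1)$. Run Algorithm 1 for $N$ rounds with a $\xi$-accurate trainer. For every $\mathcal D$, with probability at least $1-\delta$,*

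$$R(\mathbb Q)\le\kappa\cdot\mathrm{opt}+\alpha+\frac{Cm\kappa}{\mu}\left(\xi+\sqrt{\frac{\log|\Omega|}{N}}+\sqrt{\frac{DN\log n+\log(1/\delta)}{n}}\right),$$

*where $C$ is an absolute constant.*

For a fixed problem, the last term is at most $\varepsilon$ with $N=O(1/\varepsilon^2)$ rounds, $n=\tilde O(D/\varepsilon^4)$ examples, and $\xi$ a small multiple of $\varepsilon$.

**Theorem 4.4** (All other guarantees take exponentially many rounds)**.** *Suppose $(\kappa,\alpha)$ is not admissible. There are $c,D_0>0$, depending only on $\kappa$, $\alpha$, the losses and the sets $\mathcal T_y$, with the following property. For every $D\ge D_0$, every $n$, and every sampler with at most $e^{cD}$ rounds, there are a finite class of capacity $D$, an exact trainer and a distribution $\mathcal D$ such that*

$$\mathbb E\,R(\mathbb Q)\ge\kappa\cdot\mathrm{opt}+\alpha+c.$$

*The clean label is a function of $x$. In both examples of Section 3, the models are step functions on the real line.*

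Thus $\kappa^*$ is the optimal approximation factor for learning to sample in this model. It exceeds 1 for every nontrivial noise matrix.

**Corollary 4.5** (No sampler is consistent)**.** *Take either example of Section 3, with the robust 0-1 test loss and any list of training losses. If the noise matrix $T$ is not a permutation matrix, then $\kappa^*>1$. Moreover, the conclusion of Theorem 4.4 holds for $(\kappa,\alpha)=(1,0)$ even if the sampler may output an arbitrary classifier.*

For invertible $T$, the sample does contain enough information. The quantity $\frac1n\sum_{i,k}(T^{-1})_{\tilde y_ik}L(k,\bar h(x_i))$ is an unbiased estimate of $R(h)$ [Natarajan et al., 2013, Patrini et al., 2017], and by uniform convergence its minimizer has risk $\mathrm{opt}+o(1)$. However, some of its weights are negative. Without an attack, adding a constant to all weights removes the signs at no cost, since a prediction is wrong for exactly $K-1$ labels. An unstable prediction is wrong for all $K$, so under attack this shift changes the minimizer.

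| Noise | Range | Best class weights | Best learned sampler, $\kappa^*$ |
|---|---|---|---|
| Symmetric, rate $\rho$ | $\rho<1-1/K$ | $\dfrac{1-\rho}{1-\rho-\rho/(K-1)}$ | the same |
| Binary, rates $\rho_1\ge\rho_2$ | $\rho_1+\rho_2<1$ | $\dfrac{(1-\rho_1)(1+\rho_1-\rho_2)}{1-\rho_1-\rho_2}$ | the same |
| Massart, rate at most $\rho$ | $\rho<1/2$ | $\dfrac1{1-2\rho}$ | the same |
| Pair flips, rate $\rho$ | $K\ge3,\ \rho<1/2$ | $\dfrac1{1-\beta}$ | $1+\beta+\beta^2$ |
| Pair flips, rate at most $\rho$ | $K\ge3,\ \rho<1/2$ | $\dfrac1{1-2\rho}$ | $\dfrac1{(1-\rho)^2}$ |

Table 1: Optimal worst-case factors when training and testing use the robust 0-1 loss, with $\beta=\rho/(1-\rho)$. Class weights depend on an example only through its observed label. The noise models are defined in Section 5.

### 4.1 THE OPTIMAL SAMPLER

Put $\Lambda=\kappa/\mu$. A table $W\in[0,\Lambda]^{K\times m}$ gives a weight to each observed label and training loss. For an outcome $g$ and a state $\omega=(y,t,a)$, define

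$$v(W,g,\omega)=L(y,g)-\kappa L(y,a)-\alpha+\sum_{j,u}t_jW(j,u)\big(r_u(j,g)-r_u(j,a)\big).\tag{4}$$

The first three terms measure how far the outcome $g$ misses the guarantee. The last term is its weighted training advantage over $a$. Training makes this advantage nearly nonnegative on average over the sample, so it suffices to keep $v$ small.

**Lemma 4.6.** *If $(\kappa,\alpha)$ is admissible, then for every distribution $\pi$ on $\Omega$ there is a table $W(\pi)\in[0,\Lambda]^{K\times m}$ such that $\mathbb E_{\omega\sim\pi}\,v(W(\pi),g,\omega)\le0$ for all $g\in\mathcal G$.*

We fix one choice of $W(\pi)$ for each $\pi$. It is found by a linear program with $Km$ variables. Algorithm 1 keeps a Gibbs distribution over the hidden states of each example, and uses this program to turn it into a sampling weight.

**Algorithm 1** Hedge-Q

1. **Inputs:** $S$, an admissible pair $(\kappa,\alpha)$, and $N$.
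2. Set $\eta=(m\Lambda)^{-1}\sqrt{\log|\Omega|/(2N)}$. Let $\pi_i$ be uniform on $\Omega$ for each $i\le n$.
3. **For** $\tau=1,\dots,N$:
   - Set $W_{\tau,i}=W(\pi_i)$ and $w_i(u)=W_{\tau,i}(\tilde y_i,u)$ for all $i,u$.
   - Obtain $h_\tau$ by training with $q(i,u)\propto w_i(u)$.
   - Update $\pi_i(\omega)\propto\pi_i(\omega)\exp\big(\eta\,v(W_{\tau,i},\bar h_\tau(x_i),\omega)\big)$ for all $i$.
4. **Return** the uniform distribution $\mathbb Q$ on $h_1,\dots,h_N$.

The algorithm needs no clean validation data and no estimate of the label posterior.

## 5 EVALUATION ON STANDARD NOISE MODELS

In this section we use either example of Section 3 with the robust 0-1 test loss. The proofs are in Appendix B.

**Application 1: Noise Against Which Learning Does Not Help**

Symmetric noise replaces the label, with probability $\rho$, by a uniformly chosen other label. Binary noise has $K=2$ and flips label $y$ with probability $\rho_y$. Massart noise changes the label in any way, with a probability of at most $\rho$ that may depend on $x$. It corresponds to $\mathcal T_y=\{(1-\rho)e_y+\rho e_k:k\in[K]\}$, where $e_k$ is the point mass at $k$.

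**Theorem 5.1.** *In the first three rows of Table 1, $\kappa^*$ is at least the stated value for every list of training losses. If the list contains the robust 0-1 loss, then equality holds, and one round with class weights attains this factor. For symmetric and Massart noise, these weights are uniform.*

So relabeling and robust surrogate losses cannot improve these factors either. For symmetric noise at rate $0.4$, the factor is $1.08$ with ten classes and $3$ with two.

**Application 2: Noise Against Which Learning Helps**

Pair flips [Han et al., 2018] replace $y$ by $y+1$ modulo $K$. With a known rate, $\mathcal T_y=\{(1-\rho)e_y+\rho e_{y+1}\}$. With an unknown rate in $[0,\rho]$ that may depend on $x$, we add $e_y$ to this set.

**Theorem 5.2.** *Let $K\ge3$, $0<\rho<1$ and $\beta=\rho/(1-\rho)$. Let the robust 0-1 loss be the only training loss.*

*(a) For a known rate $\rho\le1/2$, we have $\kappa^*=1+\beta+\beta^2\le3$.*

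*(b) For an unknown rate of at most $\rho\le1/2$, we have $\kappa^*=1/(1-\rho)^2\le4$.*

*(c) For a known rate, $\kappa^*$ is finite if and only if $\rho<1-1/K$.*

Part (c) implies that, when $\mathrm{opt}=0$, Hedge-Q drives the clean risk to zero even if most labels are wrong, provided $\rho<1-1/K$. It does so while training only on observed labels. Simpler samplers do not have these guarantees.

**Proposition 5.3.** *In the setting of Theorem 5.2, consider either of the following:*

- *a sampler that uses class weights in every round;*
- *the Gibbs update $q(i)\propto\exp(-L(\tilde y_i,\bar h(x_i))/\nu)$, started from uniform sampling, at any $\nu>0$.*

*Let $1\le\kappa<1/(1-\beta)$ in case (a), and $1\le\kappa<1/(1-2\rho)$ in case (b), reading $1/0=\infty$. There are a class of two models, an exact trainer and a distribution such that $R(\mathbb Q)=\kappa\cdot\mathrm{opt}>0$ with probability tending to 1 as $n\to\infty$, for any number of rounds. For a known rate $\rho>1/2$, the same holds with $R(\mathbb Q)=1$ and $\mathrm{opt}=0$.*

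At the benchmark rate $\rho=0.45$, learning the sampler lowers the factor from $5.5$ to about $2.49$ if the rate is known. If $0.45$ is only an upper bound on the rate, it lowers the factor from $10$ to about $3.31$.

## 6 CONCLUSIONS

In the black-box model, learning to sample can guarantee exactly what is guaranteed by every blind guess that masks a good model. This gives an optimal sampler, rules out consistency under every nontrivial noise matrix, and shows that the benefit of learning depends on the structure of the noise.

The results count calls to a trainer, and do not say that stochastic gradient methods solve (1) accurately. The hard classes are constructed for the purpose, so a sampler that exploits a known class or a smooth posterior may do better. We do not claim that the $\varepsilon^{-4}$ sample bound is optimal.

# A APPENDIX: PROOFS OF THE GENERAL THEOREMS

## A.1 UPPER BOUND

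*Proof of Lemma 4.6.* The expectation of $v(W,g,\omega)$ over $\omega\sim\pi$ and $g\sim\sigma$ is affine in each of $W$ and $\sigma$, and both range over compact convex sets. By the minimax theorem, it suffices to show that its minimum over $W$ is at most 0 for each fixed $\sigma$.

Let $A_{ju}=\mathbb E_\pi[t_jr_u(j,a)]$, which is the left side of (2). Let $d_{ju}\in[0,A_{ju}]$ be the positive part of the left side minus the right side. The minimum over $W$ equals

$$\mathbb E\,L(y,g)-\kappa\,\mathbb E_\pi L(y,a)-\alpha-\Lambda\sum_{j,u}d_{ju}.\tag{5}$$

We modify $\pi$ so that $\sigma$ masks it. Put $\theta_{ju}=d_{ju}/A_{ju}$, with $0/0=0$. For $\omega=(y,t,a)$, let

$$\theta(\omega)=\max\{\theta_{ju}:t_jr_u(j,a)>0\},$$

where the empty maximum is 0. Form $\pi'$ by moving a fraction $\theta(\omega)$ of the mass of each $\omega$ to $(y,t,\bot)$.

The law of $(y,\tilde y)$ is unchanged. Every state that contributes to $A_{ju}$ loses at least a fraction $\theta_{ju}$ of its mass, and $\bot$ has reward 0. So the left side of (2) is at most $A_{ju}-d_{ju}$ under $\pi'$, which means that $\sigma$ masks $\pi'$. The mass moved is

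$$\mathbb E_\pi\theta(\omega)\le\mathbb E_\pi\sum_{j,u}\theta_{ju}\frac{t_jr_u(j,a)}{\mu}=\frac1\mu\sum_{j,u}d_{ju}.$$

Since $L$ takes values in $[0,1]$, applying (3) to $\pi'$ gives

$$\mathbb E\,L(y,g)\le\kappa\Big(\mathbb E_\pi L(y,a)+\frac1\mu\sum_{j,u}d_{ju}\Big)+\alpha.$$

Hence (5) is at most 0. □

We use the standard regret bound for exponential weights.

**Lemma A.1** ([Cesa-Bianchi and Lugosi, 2006, Theorem 2.2])**.** *Let $v_1,\dots,v_N$ be functions on $\Omega$ with values in an interval of length $b$. Let $\pi_\tau\propto\exp(\eta\sum_{\tau'<\tau}v_{\tau'})$ with $\eta=b^{-1}\sqrt{8\log|\Omega|/N}$. Then every $\omega\in\Omega$ satisfies*

$$\sum_\tau v_\tau(\omega)\le\sum_\tau\mathbb E_{\pi_\tau}v_\tau+b\sqrt{N\log|\Omega|/2}.$$

*Proof of Theorem 4.3.* Fix $h^*\in\mathcal H$ with $R(h^*)\le\mathrm{opt}+1/n$. Put $a_i=\bar h^*(x_i)$ and $\omega_i=(y_i,t_i,a_i)$. Write $R_S(h)=\frac1n\sum_iL(y_i,\bar h(x_i))$ for the clean empirical risk.

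*Regret.* The function $v$ takes values in an interval of length $1+\kappa+2m\Lambda\le4m\Lambda$. Lemmas 4.6 and A.1 give, for every $i$,

$$\frac1N\sum_\tau v(W_{\tau,i},\bar h_\tau(x_i),\omega_i)\le m\Lambda\sqrt{\frac{8\log|\Omega|}{N}}.$$

Define

$$F_i(j)=\frac1N\sum_{\tau,u}W_{\tau,i}(j,u)\big(r_u(j,\bar h_\tau(x_i))-r_u(j,a_i)\big)\in[-m\Lambda,m\Lambda].$$

Averaging the regret bound over $i$ and using (4), we obtain

$$\frac1N\sum_\tau R_S(h_\tau)\le\kappa R_S(h^*)+\alpha-\frac1n\sum_i\langle t_i,F_i\rangle+m\Lambda\sqrt{\frac{8\log|\Omega|}{N}}.\tag{6}$$

*Training.* The total weight in a round is at most $nm\Lambda$. Comparing $h_\tau$ with $h^*$ in (1) and averaging over the rounds gives

$$\frac1n\sum_iF_i(\tilde y_i)\ge-m\Lambda\xi.\tag{7}$$

*Noise.* Condition on all the triples $(x_i,y_i,t_i)$. The labels $\tilde y_i\sim t_i$ are then independent. The table $W_{\tau,i}$ is a fixed function of $\bar h_1(x_i),\dots,\bar h_{\tau-1}(x_i)$. So $(F_1,\dots,F_n)$ is determined by $N$ outcome patterns, and it lies in a fixed set of at most $n^{DN}$ elements. By Hoeffding's inequality and a union bound over this set, with probability at least $1-\delta/2$,

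$$\frac1n\sum_i\big(F_i(\tilde y_i)-\langle t_i,F_i\rangle\big)\le m\Lambda\sqrt{\frac{2(DN\log n+\log(2/\delta))}{n}}.\tag{8}$$

*Generalization.* The test losses form at most $n^D$ patterns on any $n$ examples. Symmetrization, Massart's finite class lemma and McDiarmid's inequality give, with probability at least $1-\delta/2$,

$$\sup_{h\in\mathcal H}|R(h)-R_S(h)|\le2\sqrt{\frac{2\log(2n^D)}{n}}+\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{9}$$

Substitute (7), (8) and (9) into (6), and use $1\le\kappa\le m\Lambda$. □

## A.2 LOWER BOUND

*Proof of Theorem 4.4.* Take $\sigma$ masking $\pi$ such that

$$\Delta=\mathbb E\,L(y,g)-\kappa\,\mathbb E_\pi L(y,a)-\alpha>0,$$

and put $\gamma=\Delta/(8+4\kappa)$. We hide a model that behaves like $a$ among decoys that behave like $g$.

**Step 1: creating slack.** Form $\pi'$ from $\pi$ by replacing $a$ with $\bot$ with probability $2\gamma$, independently of everything else. Choose an integer $J$ such that

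$$\sigma'_g:=\lfloor J\sigma_g\rfloor/J\ge(1-\gamma)\sigma_g\quad\text{for all }g\ne\bot,$$

and give the remaining mass of $\sigma'$ to $\bot$. These changes raise $\mathbb E\,L(y,a)$ by at most $2\gamma$ and lower $\mathbb E\,L(y,g)$ by at most $\gamma$.

Let $j$ be an observed label of positive probability, and let $f$ be a nonnegative combination of $r_1(j,\cdot),\dots,r_m(j,\cdot)$. Since $f(\bot)=0$ and $1-2\gamma\le(1-\gamma)^2$, condition (2) gives

$$\mathbb E_{\pi'}[f(a)\mid\tilde y=j]\le(1-\gamma)\,\mathbb E_{\sigma'}f.\tag{10}$$

Also $\Pr_{\pi'}(a\ne\bot\mid\tilde y=j)\le1-\gamma$.

**Step 2: the instance.** Rescale the attack radius to 1. Let $M$ be a large multiple of $J$. The input is uniform on $\{3b:b\in[M]\}$. Each point $3b$ receives an independent state $(y^b,t^b,a^b)\sim\pi'$, which fixes its clean label $y^b$ and its noise law $t^b$.

Every pattern in $\mathcal G^M$ defines a model, whose restriction to the cell $[3b-\frac32,3b+\frac32)$ depends only on coordinate $b$. In the two examples, this restriction is a step function with the prescribed outcome on $[3b-1,3b+1]$. In the abstract setting, it has that outcome throughout the cell. All models agree outside the cells.

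Choose $\chi:\mathbb Z_J\to\mathcal G$ that takes each value $g$ exactly $J\sigma'_g$ times. The *base patterns* are $b\mapsto\chi(b+l)$ for $l\in\mathbb Z_J$. A *decoy* is a pattern that differs from some base pattern in at most $s$ coordinates. The class $\mathcal H$ consists of the decoys and the *planted model* $(a^b)_{b\le M}$. The trainer returns the first optimal decoy in a fixed order, unless the planted model is strictly better, in which case it returns the planted model. This trainer is exact.

An attack interval meets at most two cells. So on $k\ge2$ inputs, the class has at most $J(1+2k|\mathcal G|)^s+1$ patterns. For $s\ge1$ this is at most $k^{C_0s}$, with $C_0$ depending only on $J$ and $|\mathcal G|$. We set $s=\lfloor D/C_0\rfloor$, which gives capacity $D$. We then take $M$ so large that

$$n^2/M\le\gamma,\qquad J/\sqrt M+s/M\le\gamma.$$

**Step 3: one round.** With probability at least $1-\gamma$, the sample inputs are distinct. Condition on distinct inputs, on the observed labels, and on the sampler's random seed. The planted outcomes $a_1,\dots,a_n$ at the sample points are then independent, and $a_i$ has law $\pi'(\cdot\mid\tilde y_i)$.

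Fix weights $w$. Put $f_i(g)=\sum_uw_i(u)r_u(\tilde y_i,g)$ and $f_i^{\max}=\max_gf_i(g)$. The trainer maximizes the total reward $\sum_if_i(\bar h(x_i))$. We claim that

$$\Pr(\text{the planted model is strictly better than every decoy})\le e^{-\gamma^2s/2}.\tag{11}$$

If at most $s$ of the numbers $f_i^{\max}$ are positive, some decoy earns $\sum_if_i^{\max}$, and (11) holds. Otherwise let $I$ index $s$ largest ones, and put

$$\lambda=\min_{i\in I}f_i^{\max}>0,\qquad V=\sum_{i\notin I}\mathbb E_{\sigma'}f_i.$$

The base patterns earn $V$ on average outside $I$. Taking the best one and changing it on $I$ gives a decoy that earns at least $\sum_{i\in I}f_i^{\max}+V$. The planted model earns at most

$$\sum_{i\in I}\big(f_i^{\max}-\lambda\,\mathbb I[a_i=\bot]\big)+\sum_{i\notin I}f_i(a_i).$$

So it can be strictly better only if

$$Z:=\sum_{i\in I}\mathbb I[a_i\ne\bot]+\sum_{i\notin I}\frac{f_i(a_i)}\lambda\ >\ z:=s+\frac V\lambda.$$

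The variable $Z$ is a sum of independent variables in $[0,1]$, and Step 1 gives $\mathbb EZ\le(1-\gamma)z$. For $\theta>0$, the Chernoff bound gives $\Pr(Z>z)\le\exp(-\theta z+(e^\theta-1)\mathbb EZ)$. With $e^\theta=1/(1-\gamma)$, this is at most

$$\exp\big(z(\log(1-\gamma)+\gamma)\big)\le e^{-\gamma^2z/2}.$$

Since $z\ge s$, (11) follows.

**Step 4: all rounds.** Consider the *reference run*, in which the trainer is restricted to the decoys. Its weights are fixed by the conditioning in Step 3. The real run agrees with it unless the event in (11) occurs for one of these weights. Put $c=\min\{\Delta/2,\gamma^2/(4C_0)\}$, and choose $D_0$ so that $s\ge1$ and $e^{cD}e^{-\gamma^2s/2}\le\gamma$ for $D\ge D_0$. By a union bound, the two runs agree with probability at least $1-2\gamma$.

Over the random states, the risk of each base pattern has mean at least $\mathbb E\,L(y,g)-\gamma$ and standard deviation at most $1/\sqrt M$. Changing $s$ coordinates alters a risk by at most $s/M$. So the least risk of a decoy has expectation at least $\mathbb E\,L(y,g)-2\gamma$. It follows that

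$$\mathbb E\,R(\mathbb Q)\ge\mathbb E\,L(y,g)-4\gamma.$$

The planted model shows that $\mathbb E\,\mathrm{opt}\le\mathbb E_\pi L(y,a)+2\gamma$. Therefore

$$\mathbb E\big[R(\mathbb Q)-\kappa\cdot\mathrm{opt}-\alpha\big]\ge\Delta-(4+2\kappa)\gamma=\Delta/2\ge c.$$

Some fixed choice of the states attains this bound. □

# B APPENDIX: PROOFS FOR THE NOISE MODELS

Here $L$ is the robust 0-1 loss. For lower bounds on $\kappa^*$, we exhibit pairs $(\pi,\sigma)$ whose outcomes lie in $[K]\cup\{\bot\}$. In the score example, $k$ stands for a fixed singleton outcome that predicts $k$. Rewards are nonnegative and vanish at $\bot$, so the conditions

$$\Pr(\tilde y=j,\ a=k)\le\sigma_k\Pr(\tilde y=j)\quad\text{for all }j,k\in[K]\tag{12}$$

imply masking for every list of training losses. If $L$ is the only training loss, masking is just the case $j=k$. Both (12) and the ratio $\mathbb E\,L(y,g)/\mathbb E\,L(y,a)$ are unchanged by scaling $\pi$, so we may use unnormalized masses.

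For upper bounds, identify an outcome $g$ with $k$ if $L(k,g)=0$, and with $\bot$ if there is no such $k$.

**Lemma B.1.** *Suppose $L$ is a training loss and $\kappa\ge1$. Assume that for every distribution $\sigma$ on $[K]\cup\{\bot\}$ there is $w\in[0,\infty)^K$ with*

$$U(y,t):=1-\sigma_y+\sum_{k\in[K]}\sigma_kt_kw_k\le\min\{t_yw_y,\kappa\}\quad\text{for all }y\text{ and }t\in\mathcal T_y.\tag{13}$$

*Then $\kappa^*\le\kappa$. In particular, this holds if one vector $w\ge0$ satisfies*

$$1+t_kw_k\le t_yw_y\le\kappa\quad\text{for all }y,\ t\in\mathcal T_y,\ k\ne y.\tag{14}$$

*In that case, one round with weights $w_{\tilde y_i}$ satisfies the bound of Theorem 4.3 with $\alpha=0$ and $N=1$, without the term $\sqrt{\log|\Omega|/N}$.*

*Proof.* Let $\sigma$ mask $\pi$. Use $U\le t_yw_y$ when $a=y$, and $U\le\kappa$ otherwise. This gives

$$\mathbb E\,L(y,g)+\sum_kw_k\sigma_k\Pr(\tilde y=k)=\mathbb E\,U\le\sum_kw_k\Pr(\tilde y=a=k)+\kappa\,\mathbb E\,L(y,a).$$

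By masking, the sum on the right is at most the sum on the left, which proves (3).

Condition (14) gives (13) for every point mass $\sigma$, and hence for every $\sigma$. It also gives $w_y\le\Lambda$. Consider the table that puts weights $w$ on the loss $L$ and zero on the others. For this table, (13) at point masses shows that $v\le0$ everywhere. So (6) holds without its last term, and the rest of that proof is unchanged. □

*Proof of Corollary 4.5.* Call a label $j$ *private* to class $k$ if $T_{kj}$ is the only positive entry of column $j$. If every class had a private label, these would be $K$ distinct labels and $T$ would be a permutation matrix. So some class $k$ has none. There is then $\zeta\in(0,1]$ with $(1+\zeta)T_{kj}\le\sum_yT_{yj}$ for all $j$.

Let $y$ and $g$ be uniform on $[K]$, and let $a\in\{y,\bot\}$. Set $\Pr(y=a=l)=1/K^2$ for $l\ne k$, and $\Pr(y=a=k)=(1+\zeta)/K^2$. Then (12) holds, and

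$$\mathbb E\,L(y,g)=1-\frac1K>1-\frac1K-\frac\zeta{K^2}=\mathbb E\,L(y,a).$$

So $(1,0)$ is not admissible.

Now use this pair in the proof of Theorem 4.4, and allow an arbitrary output. In the reference run, the output is independent of the clean labels at unsampled points, and these labels are uniform. Its expected risk is therefore at least $(1-n/M)(1-1/K)\ge\mathbb E\,L(y,g)-\gamma$. This replaces the bound on the decoys in Step 4. □

*Proof of Theorem 5.1.* For the upper bounds, direct substitution verifies (14) with the following weights.

- Symmetric noise: $w_k=1/(1-\rho-\rho/(K-1))$.
- Massart noise: $w_k=1/(1-2\rho)$.
- Binary noise: $(w_1,w_2)=(1+\rho_1-\rho_2,\ 1-\rho_1+\rho_2)/(1-\rho_1-\rho_2)$.

The last weights are the costs of Natarajan et al. [2013], rescaled. For them the left inequality in (14) is an equality, and $(1-\rho_1)w_1-(1-\rho_2)w_2=\rho_1-\rho_2\ge0$.

For the symmetric lower bound, let $y$ and $g$ be uniform on $[K]$. Let $a=y$ with probability $1/(K(1-\rho))$, independently of $y$, and $a=\bot$ otherwise. Every entry of $T$ is at most $1-\rho$, so (12) holds. The ratio of the two risks is

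$$\frac{1-1/K}{1-1/(K(1-\rho))}=\frac{1-\rho}{1-\rho-\rho/(K-1)}.$$

The other two lower bounds use only the labels 1 and 2. For $\zeta\in(0,1)$, put $(\sigma_1,\sigma_2)=(1-\zeta,\zeta)$. Give the states $(y,a)=(1,\bot),(1,1),(2,2)$ the masses $1,\ z_1/\zeta,\ z_2/(1-\zeta)$ and the flip rates $\rho_0,\rho_1,\rho_2$, where

$$(1-\rho_1)z_1-\rho_2z_2=(1-\zeta)(1-\rho_0),\qquad(1-\rho_2)z_2-\rho_1z_1=\zeta\rho_0.$$

This system has determinant $1-\rho_1-\rho_2>0$ and a nonnegative solution. Its equations say that (12) holds with equality for $j=k\in\{1,2\}$. The other cases of (12) follow because $\sigma_1+\sigma_2=1$. The ratio of the risks is

$$\zeta+z_1+z_2\ \longrightarrow\ \frac{(1-\rho_0)(1+\rho_1-\rho_2)}{1-\rho_1-\rho_2}\qquad\text{as }\zeta\to0.$$

Take $\rho_0=\rho_1$ for binary noise. Take $\rho_0=0$ and $\rho_1=\rho_2=\rho$ for Massart noise. □

*Proof of Theorem 5.2.* Indices are taken modulo $K$. Note that $1+\beta=1/(1-\rho)$.

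**The weights.** Given $\sigma$, put $\varphi_y=\sigma_{y+1}/(1-\sigma_y)\in[0,1]$, with $\varphi_y=0$ if $\sigma_y=1$. Define

$$P_{y,l}=\varphi_y\varphi_{y+1}\cdots\varphi_{y+l-1},\qquad b_y=1+\sum_{l\ge1}\beta^lP_{y,l},\qquad w_y=(1+\beta)b_y.$$

When the series converge, $b_y=1+\beta\varphi_yb_{y+1}$. For $t=(1-\rho)e_y+\rho e_{y+1}$, this gives

$$U(y,t)=1-\sigma_y+\sigma_yb_y+\beta\sigma_{y+1}b_{y+1}=b_y=t_yw_y.$$

So for this $t$, condition (13) reduces to $b_y\le\kappa$.

**Upper bound in (a).** We first show that

$$P_{y,1}+P_{y,2}+3P_{y,3}\le2.\tag{15}$$

Put $p=\sigma_{y+1}$, $q=\sigma_{y+2}$ and $z=1-p-q$. Since $K\ge3$, both $\sigma_y$ and $\sigma_{y+3}$ are at most $z$. If $pqz=0$, then $P_{y,3}=0$ and (15) is clear. Otherwise,

$$\varphi_y\le\frac p{p+q},\qquad\varphi_{y+1}=\frac q{q+z},\qquad\varphi_{y+2}\le\frac z{p+z}.$$

Insert these bounds in (15) and clear the denominators. It remains to check that

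$$3pqz\le(pz+2q^2+2qz)(p+z).$$

The right side is at least $2pqz+p(z^2+2q^2)\ge4pqz$, which proves (15).

Next, induction on $N$ gives $\sum_{l\le3N}P_{y,l}\le2$ for all $y$, because

$$\sum_{l\le3N+3}P_{y,l}=P_{y,1}+P_{y,2}+P_{y,3}\Big(1+\sum_{l\le3N}P_{y+3,l}\Big).$$

Hence $\sum_lP_{y,l}\le2$. As $\beta\le1$ and $P_{y,1}\le1$, we conclude that

$$b_y\le1+\beta P_{y,1}+\beta^2(2-P_{y,1})\le1+\beta+\beta^2.$$

**Upper bound in (b).** We have $b_y\le(1+\beta)^2$, so only $t=e_y$ remains to be checked. Here $U=1-\sigma_y+\sigma_yw_y\le w_y$, because $w_y\ge1$. Using the recursion twice and $b_{y+2}\le3$ gives $b_y\le1+\beta+3\beta^2P_{y,2}$.

Also $\sigma_y\le1-\sigma_{y+1}$ and $\sigma_{y+1}\sigma_{y+2}\le(1-\sigma_y)^2/4$, so $\sigma_yP_{y,2}\le(1-\sigma_y)/4$. Therefore

$$U\le\sigma_y(1+\beta)^2+(1-\sigma_y)\Big(1+\tfrac34\beta^2(1+\beta)\Big)\le(1+\beta)^2.$$

**Lower bound in (a).** Put $(\sigma_2,\sigma_3)=(1-\zeta,\zeta)$. Give the states $(y,a)=(1,\bot),(2,2),(3,3)$ the masses $1,\ \beta(1-\zeta)/\zeta,\ \beta^2$. Then $\Pr(a=2\mid\tilde y=2)=1-\zeta$ and $\Pr(a=3\mid\tilde y=3)=\zeta$, so $\sigma$ masks $\pi$. The ratio of the risks is $1+(1-\zeta)(\beta+\beta^2)$. Let $\zeta\to0$.

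**Lower bound in (b).** Put $(\sigma_1,\sigma_2)=(1-\zeta,\zeta)$. Give the states $(1,\bot),(1,1),(2,2)$ the masses $1,\ (1+\beta)(1-\zeta)/\zeta,\ \beta(1+\beta)$ and the flip rates $0,\rho,\rho$. Then $\Pr(a=1\mid\tilde y=1)=1-\zeta$ and $\Pr(a=2\mid\tilde y=2)=\zeta$, so $\sigma$ masks $\pi$. The ratio of the risks is $\zeta+(1-\zeta)(1+\beta)^2$. Let $\zeta\to0$.

**Part (c).** The inequality of arithmetic and geometric means gives $1-\sigma_k\ge(K-1)\prod_{l\in[K]\setminus\{k\}}\sigma_l^{1/(K-1)}$. Multiplying over $k$ yields $P_{y,K}\le(K-1)^{-K}$, and so $P_{y,l}\le(K-1)^{-K\lfloor l/K\rfloor}$. If $\rho<1-1/K$, then $\beta<K-1$, so $b_y$ is bounded uniformly in $\sigma$ and $\kappa^*$ is finite.

If $\rho\ge1-1/K$, let $y$ and $g$ be uniform on $[K]$ and let $a=y$. Then $\Pr(a=k\mid\tilde y=k)=1-\rho\le\sigma_k$, so $\sigma$ masks $\pi$. The risks are $1-1/K$ and $0$, so $\kappa^*=\infty$. □

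*Proof of Proposition 5.3.* Use $2K$ inputs with disjoint attack balls, forming two groups that each contain one input of every label. The groups have masses $1-f$ and $f$, spread uniformly. The class is $\{h^*,h'\}$, defined as follows.

- On the first group, $h^*$ has outcome $\bot$ and $h'$ is robustly correct. The flip rate $\rho_0$ equals $\rho$ if the rate is known, and $0$ in case (b).
- On the second group, $h^*$ is robustly correct and $h'$ robustly predicts $y+1$. The flip rate is $\rho$.

Then $R(h^*)=1-f$ and $R(h')=f$. For every $k$,

$$\Pr(\bar h'(x)=\tilde y=k)-\Pr(\bar h^*(x)=\tilde y=k)=\frac{(1-f)(1-\rho_0)-f(1-2\rho)}K.$$

Take $f=\kappa/(1+\kappa)$ in cases (a) and (b), and $f=1$ if $\rho>1/2$. The right side is then positive. So with probability tending to 1, the model $h'$ fits strictly more sample points than $h^*$ within every observed class.

On this event, the exact trainer that breaks ties in favor of $h'$ returns $h'$ for all class weights. In particular it does so in the first, uniform round of the Gibbs sampler. The Gibbs update keeps weight 1 on the examples that $h'$ fits and lowers all other weights. The reward of $h'$ is unchanged and that of $h^*$ does not increase, so $h'$ is returned in every later round. □

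Finally, for $\rho<1/2$, the uniform weights $w_k=1/(1-2\rho)$ satisfy (14) with $\kappa=1/(1-\beta)$ in case (a), and with $\kappa=1/(1-2\rho)$ in case (b). Together with Proposition 5.3, this gives the two remaining entries of Table 1.
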